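\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ver}{\mathsf{Ver}}
\newcommand{\Open}{\mathsf{Open}}

\title{\LARGE\bf Encryption-Free Privacy in Decentralized Optimization:\\ Sharp Gradient Leakage and a Matching Oracle Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Privacy in decentralized optimization is usually obtained from noise, which costs accuracy, or from encryption. Some recent algorithms aim to avoid both and still withstand an adversary that sees every message. This paper studies how far any efficient algorithm can go toward that goal, where ``encryption-free'' means that the algorithm does not provide key agreement. First, for independent, efficiently samplable objectives with polynomially bounded gradients, we prove a dichotomy. Either an efficient eavesdropper estimates all local gradients with total mean-square error at most $1+\gamma$ times the mean square of their sum, plus any inverse polynomial, or the algorithm can be turned into a key-agreement protocol. Here $\gamma>0$ is any constant, the factor one is optimal, efficiency is nonuniform, and the key is secure for infinitely many security parameters. An exact encryption-free algorithm therefore discloses the optimal solution and the local gradients there. Second, we construct an idealized oracle model in which key agreement is impossible, yet an exact algorithm discloses nothing else to eavesdroppers or to any curious coalition. Third, we give a quadratic example on which such an algorithm implies key agreement if its number of messages is bounded, whereas any unbounded number suffices in the oracle model. As a by-product, secure evaluation of a finite two-party function without an embedded OR does not imply key agreement by a fully black-box reduction.
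\end{abstract}

\section{Introduction}
In cooperative control, sensor networks and distributed learning, $m$ agents often have to solve
\begin{equation}\label{eq:problem}
\min_{\theta\in\R^d}\ \frac1m\sum_{i=1}^m f_i(\theta),
\end{equation}
where only agent $i$ knows $f_i$. The messages of an iterative method can expose these objectives. Differential privacy masks the messages or the objectives with noise and gives up exactness \cite{huang,nozari}. Encryption keeps exactness at a computational price \cite{zhang}. Structured perturbations keep it too, but need links that the adversary cannot observe \cite{gade,gao}.

Wang and Nedi\'c \cite{wang} set a more ambitious goal: exact convergence, no encryption, and protection of the gradients from an adversary who sees all messages. Their algorithms PDG-DS and PDG-NDS multiply gradients by private time-varying stepsizes and weights. They argue that finitely many gradients can be rescaled without changing the messages, and that the adversary faces more unknowns than equations. This raises a question about all algorithms. Is there a source of privacy other than noise and encryption, and what can it protect?

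Much is known when the adversary has unlimited computing power. Particular methods expose gradients or gradient differences \cite{yu,maithripala}. In general, independent inputs stay independent given a public transcript. This fact underlies the disclosure of supporting prices \cite{nisan} and the lower bounds for private summation \cite{chan}; see \cite{garces} for a related bound on wiretapped aggregation. It says nothing about an efficient adversary, against whom encryption does work.

For efficient adversaries, the natural dividing line is key agreement, which public-key encryption provides and ideal hash functions do not \cite{ir,bm}. Holenstein \cite{holenstein} found the threshold, in terms of guessing probability, at which a weakly secret bit gives key agreement. Haitner et al.\ proved a dichotomy for two-party protocols with one-bit outputs at constant precision \cite{hnoss}. Accurate differentially private protocols for the inner product imply key agreement \cite{hmst} and oblivious transfer \cite{hmsty}. For finite two-party functions, secure evaluation gives oblivious transfer if the function contains an embedded OR \cite{kilian}, and needs no assumption if the function is decomposable \cite{kushilevitz}. The functions in between cannot be evaluated securely using hash functions or public-key encryption as black boxes \cite{mmp1,mmp2}. To our knowledge, it was not known whether they imply key agreement. As we will see, exact optimization falls into this intermediate class.

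Call the optimal solution $\theta^*$ together with the gradients $\nabla f_i(\theta^*)$ the \emph{certificate} of (\ref{eq:problem}). We make three contributions. 1)~For independent, efficiently samplable objectives, we prove that an efficient eavesdropper recovers the local gradients as accurately as the agents make their sum vanish, with the optimal constant, unless the algorithm gives infinitely-often key agreement (Theorem~\ref{th:leak}). In particular, an exact algorithm must disclose the certificate. 2)~Our main result is that this is all that a black-box argument can force. In an oracle model without key agreement, an exact algorithm discloses only the certificate, on any connected graph and to any coalition (Theorems~\ref{th:private} and~\ref{th:noka}). 3)~We show that this third source of privacy depends on iteration. On a two-agent quadratic example, achieving it with a bounded number of messages gives key agreement (Theorem~\ref{th:rounds}).

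Sec.~II sets up the model. Sec.~III proves the leakage bound, and Sec.~IV gives the oracle model and its analysis. Sec.~V treats the example, and Sec.~VI concludes. The appendices contain three supporting lemmas.

{\bf Notations:} $\|\cdot\|$ is the Euclidean norm, $[v]_l$ is the $l$th entry of $v$, and $a_+=\max\{a,0\}$. The security parameter is $n$. \emph{Efficient} means computed by a family of randomized circuits of size polynomial in $n$. A quantity is \emph{negligible} if it decays faster than every inverse polynomial. Circuits handle real numbers with polynomially many bits, and the resulting exponentially small errors are not displayed.

\section{Problem Formulation}
An algorithm $\Pi$ is any efficient interactive protocol among $m\ge2$ agents on a connected graph. The agents have independent private coins and share no secret in advance. No form is imposed on the updates, so private stepsizes, private weights and auxiliary variables are all allowed. The \emph{view} of an agent consists of its input, its coins and the messages it receives. The list of all messages is the \emph{transcript} $T$.

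\begin{assumption}\label{as:convex}
Each $f_i$ is differentiable and strongly convex.
\end{assumption}

An instance $f=(f_1,\dots,f_m)$ then has a unique certificate
\[
\mathcal C(f)=\big(\theta^*,\nabla f_1(\theta^*),\dots,\nabla f_m(\theta^*)\big).
\]
We call $\Pi$ \emph{exact} if, except with negligible probability, each agent ends within negligible distance of $\theta^*$. As in \cite{wang}, there are two kinds of passive adversary:
\begin{itemize}
\item An \emph{eavesdropper} sees $T$.
\item A \emph{curious coalition} follows the protocol and pools the views of its members. We let it see $T$ as well.
\end{itemize}

\begin{definition}\label{def:private}
$\Pi$ is \emph{certificate-private} against an adversary if no efficient test on the adversary's observations distinguishes, with non-negligible advantage, two instances that have the same certificate and agree on the coalition's objectives.
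\end{definition}

\begin{definition}\label{def:ka}
An efficient two-party protocol without inputs, in which Alice and Bob output $A,B\in\{\pm1\}$, is a \emph{key agreement} on an infinite set $I$ if, for $n\in I$, we have $\Pr[A=B]\ge7/8$ and $\E[A\phi]$ is negligible for every efficient $[-1,1]$-valued function $\phi$ of the messages.
\end{definition}

The disagreement can be made negligible by sending one random bit under $n$ independent keys and taking a majority. We say that a protocol \emph{yields a key} if one of the explicit two-party protocols built from it in our proofs is a key agreement on an infinite set. Those protocols only run independent copies of the given one (possibly stopped early), toss public coins, and exchange parities of locally computed bits.

\section{Gradient leakage of algorithms that yield no key}
Let $g_i$ be the gradient held by agent $i$ at some iteration. An optimization method drives $\sum_i g_i$ to zero. Given $T$ the $g_i$ are independent, so their conditional variances add, and
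\begin{equation}\label{eq:it}
\sum\nolimits_i\E\|g_i-\E[g_i\mid T]\|^2\le\E\Big\|\sum\nolimits_i g_i\Big\|^2 .
\end{equation}
The conditional expectation may be infeasible to compute. We show that, short of key agreement, an efficient estimator does almost as well.

\subsection{Distillation Analysis}
A \emph{source} is a random triple $(Z,U,V)$, where $Z$ is public, Alice holds $U\in[-1,1]$ and Bob holds $V\in[-1,1]$. Put
\[
S=\tfrac12(U+V),\qquad c=\E[UV],\qquad s=\tfrac14\E(U-V)^2,\qquad \kappa=\E\big(\E[S\mid Z]\big)^2 ,
\]
so that $\E S^2=s+c$. The first lemma allows an unbounded adversary. Its proof is in Appendix~B.

\begin{lemma}\label{le:distill}
Let $\gamma\in(0,1)$, $\bar c\in(0,1]$, and let $n$ be large in terms of $\gamma$. There is a two-party procedure that uses independent samples of a source, never reads $Z$, runs in time $(n/\bar c)^{O_\gamma(1)}$, and outputs bits $A,B$ as follows. If $c\ge\bar c$, then $\Pr[A=B]\ge7/8$. If also $\kappa\le(1-\gamma)\bar c$, then $|\E[A\phi]|\le e^{-n}$ for every $[-1,1]$-valued function $\phi$ of the messages and all the $Z$'s.
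\end{lemma}

The next result applies to every efficient two-party protocol.

\begin{proposition}\label{pr:two}
Let an efficient two-party protocol without inputs have transcript $Z$ and outputs $U,V\in[-1,1]$. For every $\gamma\in(0,1)$ and polynomial $p$, either the protocol yields a key, or an efficient $h$ with values in $[-1,1]$ satisfies, for all large $n$,
\begin{equation}\label{eq:two}
\E(S-h(Z))^2\le s+\Delta,\qquad \Delta=\gamma\min\{s,c_+\}+1/p(n).
\end{equation}
\end{proposition}

\begin{proof}
After enlarging $p$, we may assume that $U,V$ lie on a grid of polynomial size. Suppose that no efficient $h$ exists. Then on some infinite set $I$ the least size of a circuit satisfying (\ref{eq:two}) is superpolynomial or infinite. Consider large $n\in I$, and write $\eta=1/p(n)$. Since $h=0$ fails, $c>\Delta\ge\eta$.

Step I: A simulated source. Apply Lemma~\ref{le:sim} of Appendix~A to $Y=(U,V)$, with any polynomial size bound and any inverse polynomial $\epsilon=o(\eta)$. It gives a source $(Z,U',V')$ whose second moments are within $O(\epsilon)$ of the original ones. Its conditional mean is efficient and so violates (\ref{eq:two}). Hence
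\begin{equation}\label{eq:v}
v:=\E\,\mathrm{Var}(S'\mid Z)\ge s+\Delta-O(\epsilon).
\end{equation}
In Steps II and III we choose a procedure, independent of the simulation, for which the real source meets the first condition of Lemma~\ref{le:distill} and the simulated source meets both.

Step II: The case $c\le s$. Take $\bar c=c-\eta/2\ge\eta/2$. Both sources have correlation at least $\bar c$. By (\ref{eq:v}), the simulated one has
\[
\kappa'=\E S'^2-v\le(1-\gamma)c-\eta+O(\epsilon)\le(1-\gamma)\bar c .
\]

Step III: The case $c>s$. Now $\Delta\ge\gamma(s+\eta)$. Let
\[
\tau=\frac{\gamma}{200(s+\eta)},\qquad N=\lceil n\tau\rceil,\qquad \omega=\sqrt{\tau/N}\le n^{-1/2}.
\]
From $N$ samples, public random signs $\varepsilon_k$ and a public uniform $R\in\{0,\pi/2\}$, the parties form the new outputs
\[
\cos\Big(R+\omega\sum\nolimits_k\varepsilon_kU_k\Big),\qquad \cos\Big(R+\omega\sum\nolimits_k\varepsilon_kV_k\Big).
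\]
For a random variable with $|X|\le2$, Taylor expansion gives
\[
\Psi(X):=(\E\cos\omega X)^N=e^{-\frac\tau2(1+O(\omega^2))\E X^2}=e^{-\frac\tau2\E X^2}+O(\omega^2).
\]
Since $\E_R[\cos(R+a)\cos(R+b)]=\frac12\cos(a-b)$ and $\tau\epsilon=o(1)$, the new correlation is $\frac12e^{-2\tau s}+o(1)$ for both real and simulated samples.

Let $(\tilde U,\tilde V)$ be a copy of $(U',V')$ that is conditionally independent given $Z$. For simulated samples the new value of $\kappa$ is
\[
\tfrac18\big[\Psi(U'-\tilde U)+\Psi(V'-\tilde V)+2\Psi(U'-\tilde V)\big]=\tfrac12e^{-2\tau s}\cdot\tfrac14\sum\nolimits_{j=1}^4e^{-y_j}+o(1).
\]
Here $y_j=\tau(\frac12\E X_j^2-2s)$, and $X_1,\dots,X_4$ are the three differences on the left, with the last listed twice. Each $y_j$ is at least $-\gamma/100$. Expanding the squares shows that their average is $\tau(v-s)+o(1)\ge\gamma^2/200-o(1)$.

After a shift by $o(1)$, lower the $y_j$ until their average is $\gamma^2/200$, keeping each at least $-\gamma/100$. Then $|y_j|\le\gamma/20$. From $e^{-y}\le1-y+y^2$ we get $\frac14\sum_je^{-y_j}\le1-\gamma^2/400$. So Lemma~\ref{le:distill} applies with gap $\gamma'=\gamma^2/1600$ and $\bar c=\frac12e^{-2\tau s}(1-\gamma')$.

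Step IV: Secrecy. The procedure uses a polynomial number $K$ of samples, and its outputs agree with probability at least $7/8$. Suppose that an efficient $\phi$ has correlation at least $1/p'(n)$ with $A$ for infinitely many $n\in I$, where $p'$ is a polynomial. In Step I, take $\epsilon=o(\eta/(Kp'))$ and a size bound that covers $\phi$ and the procedure. Replace the samples by simulated ones, one at a time, hard-wiring the others. Each replacement changes the correlation by at most $\epsilon$. With all samples simulated, it is at most $e^{-n}$ by Lemma~\ref{le:distill}. This is a contradiction.
\end{proof}

\subsection{Privacy Analysis}
\begin{assumption}\label{as:prior}
The agents' inputs are independent and efficiently samplable. Agent $i$ efficiently computes $g_i\in\R^d$ from its view. The quantities $m$, $d$ and $\|g_i\|$ are bounded by a polynomial in $n$.
\end{assumption}

\begin{theorem}\label{th:leak}
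Under Assumption~\ref{as:prior}, for every $\gamma\in(0,1)$ and polynomial $p$, either $\Pi$ yields a key, or there are efficient estimators $\hat g_i$ such that, for all large $n$,
\begin{equation}\label{eq:leak}
\sum_{i=1}^m\E\|g_i-\hat g_i(T)\|^2\le(1+\gamma)\,\E\Big\|\sum_{i=1}^m g_i\Big\|^2+\frac1{p(n)} .
\end{equation}
\end{theorem}

\begin{proof}
Rescale by a polynomial so that $\sum_i\|g_i\|\le1$, and let $\rho=\E\|\sum_ig_i\|^2$. Alice and Bob publicly draw uniform $\varepsilon\in\{\pm1\}^m$ and $l\in\{1,\dots,d\}$. Alice samples and runs the agents with $\varepsilon_i=1$, and Bob the others. They publish every message of $\Pi$ and output
\[
U=\sum\nolimits_{\varepsilon_i=1}[g_i]_l,\qquad V=-\sum\nolimits_{\varepsilon_i=-1}[g_i]_l .
\]
Then $2S=\sum_i\varepsilon_i[g_i]_l$ and $s=\rho/(4d)$. If this protocol yields no key, let $h(T,\varepsilon,l)$ be given by Proposition~\ref{pr:two} with the polynomial $8dp$. Put $[\hat g_i]_l=2\E_\varepsilon[\varepsilon_ih(T,\varepsilon,l)]$.

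The signs are orthonormal and independent of $(T,g_1,\dots,g_m)$. Bessel's inequality therefore gives
\[
\sum\nolimits_i[g_i-\hat g_i]_l^2\le4\,\E_\varepsilon(S-h)^2 .
\]
Summing over $l$ and taking expectations bounds the left side of (\ref{eq:leak}) by $(1+\gamma)\rho+1/(2p)$. Finally, replace $\E_\varepsilon$ by an average over $8mdp$ random sign vectors. This is efficient and adds at most $1/(2p)$.
\end{proof}

\begin{corollary}\label{co:cert}
Fix $m$ and two instances $f,f'$ that satisfy Assumption~\ref{as:convex} and have $\mathcal C(f)\ne\mathcal C(f')$. Let $\Pi$ be exact on $\prod_i\{f_i,f_i'\}$. Then either $\Pi$ yields a key, or an efficient eavesdropper tells $f$ from $f'$ with probability tending to one.
\end{corollary}

\begin{proof}
Draw the instance uniformly from the product set. Each agent rounds its final estimate to the nearest of the finitely many optimal solutions, obtaining $x_i$, and looks up its gradient $g_i$ there. Except with negligible probability, all $x_i$ equal $\theta^*$ and $\sum_ig_i=0$. Apply Theorem~\ref{th:leak} to $(g_1,\dots,g_m)$ and to $(x_1,-x_2,0,\dots,0)$. The certificate is then estimated with mean-square error tending to zero. Each of $f,f'$ has probability at least $2^{-m}$, so the claim follows.
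\end{proof}

\begin{remark}
The factor in (\ref{eq:leak}) cannot be taken below one. Let $f_i(\theta)=\frac12(\theta-z_i)^2$ with independent random bits $z_i$. Let each agent publish a noisy copy of its bit, and let all agents output the average $x$ of the posterior means. With $g_i=x-z_i$, equality holds in (\ref{eq:it}). Thus plain local noise already attains the bound.
\end{remark}

\begin{remark}
Theorem~\ref{th:leak} covers PDG-DS and PDG-NDS, run for polynomially many iterations with any efficient rule for the private parameters. Whenever $\E\|\sum_ig_i\|^2\to0$, the final gradients can be estimated with vanishing error unless the run yields a key. This does not contradict the existence of alternative explanations of a finite transcript, which is the notion used in \cite{wang}. It shows that such explanations do not prevent estimation. The recovery of individual terms from random signed sums follows the idea of \cite{dinur,hmst}.
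\end{remark}

\section{A certificate-private exact algorithm in a model without key agreement}
We now ask whether anything beyond the certificate must leak. Key agreement is believed to exist, so the question has to be posed in a world where it does not. As is standard \cite{ir}, we use a randomly chosen oracle that is open to all. In this section computation is free. The \emph{cost} of a party is the total length of its queries and messages, and ``efficient'' means of polynomial cost. Probabilities include the choice of the oracle.

Say that a function $F(z_1,\dots,z_m)$ has \emph{product fibers} if each set $F^{-1}(o)$ has the form $R_1\times\dots\times R_m$. The certificate has this property. Indeed, if $\sum_ig_i=0$, convexity gives
\begin{equation}\label{eq:fiber}
\mathcal C(f)=(\theta,g_1,\dots,g_m)\iff\nabla f_i(\theta)=g_i\ \text{ for every } i.
\end{equation}

For each $m\ge2$ and each \emph{level} $\ell\ge1$, fix a function $F$ on $(\{0,1\}^\ell)^m$ with product fibers. For optimization, each string $z_i$ describes an objective satisfying Assumption~\ref{as:convex}. Then $F$ returns $\theta^*$ to accuracy $2^{-\ell}$, together with the index of the certificate among the finitely many that occur. By (\ref{eq:fiber}), this $F$ has product fibers.

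At level $\ell$ the oracle answers three kinds of query.
\begin{itemize}
\item $H(y,w)$ returns an entry of a table of independent uniform $6\ell$-bit strings, indexed by $y\in\{0,1\}^{2\ell}$ and a word $w$. We call $u=H(y,\emptyset)$ the \emph{key} of $y$.
\item $\Ver(u,w,\sigma)$ tells whether some $y$ has key $u$ and $H(y,w)=\sigma$. Such a triple is called an \emph{item}, and it is \emph{valid} if the answer is yes.
\item $\Open(w,1^P)$ takes a list $w=(u_1,\dots,u_m;\sigma_1,\dots,\sigma_{km})$ with $k\ge1$, and a padding of length $P$. Let $w_j$ be the list cut after $\sigma_j$, so that $w_0$ is the \emph{header} $(u_1,\dots,u_m)$. The $j$th item of $w$ is $(u_i,w_{j-1},\sigma_j)$ with $i\equiv j\pmod m$, and each successive block of $m$ items is a \emph{pass}. If all items are valid and
\begin{equation}\label{eq:price}
P\ge2^{\ell/2^k},
\end{equation}
the answer is $F(z_1,\dots,z_m)$, where $z_i$ is the first half of the least $y$ with key $u_i$. Otherwise the answer is $\bot$.
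\end{itemize}
Lists are encoded unambiguously. Two keys at level $\ell$ coincide with probability at most $2^{4\ell}2^{-6\ell}=2^{-2\ell}$.

Each pass replaces the price (\ref{eq:price}) by its square root. A group that lacks one of the secrets $y$ can be at most one pass ahead of the public. So whatever it can afford to open, an eavesdropper can open at the square of the price. The design borrows the gradual release of secrets from fair exchange \cite{blum}, and the use of an oracle to enforce interaction from \cite{rudich}.

\noindent\rule{\textwidth}{0.5pt}
\noindent\textbf{GRC: Gradual-release chain}

\vspace{-0.2cm}\noindent\rule{\textwidth}{0.5pt}
\begin{enumerate}
\item[] Public parameters: the level $\ell$ and the number of passes $K\ge1$
\item[] Private parameters of agent $i$: $y_i=(z_i,r_i)$, with $r_i$ uniform in $\{0,1\}^\ell$
\item Each agent $i$ announces $u_i=H(y_i,\emptyset)$. All agents set $w=(u_1,\dots,u_m)$.
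\item {\bf for} $k=1,\dots,K$ and, within each pass, $i=1,\dots,m$ {\bf do}: agent $i$ announces $H(y_i,w)$, and all agents append it to $w$.
\item Each agent outputs $\Open(w,1^P)$ with $P=\lceil2^{\ell/2^K}\rceil$.
\end{enumerate}
\vspace{-0.2cm}\rule{\textwidth}{0.5pt}

Announcements are relayed in the clear, so any connected graph will do.

\subsection{Privacy Analysis}
\begin{theorem}\label{th:private}
In the oracle model, GRC outputs $F(z)$ with probability at least $1-2^{-2\ell}$. Let a curious coalition, possibly empty, see the transcript and make further queries of total length at most $Q$. If $z$ and $z'$ agree on the coalition and $F(z)=F(z')$, then its observations under $z$ and $z'$ are within total variation distance $O(m(Q+m)2^{-\ell})$.
\end{theorem}

\begin{proof}
The output is correct whenever the keys at level $\ell$ are distinct. For privacy, assume that the adversary asks for the key of $y$ before any $H(y,w)$. We simulate its observations from $F(z)$ and its own inputs.

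The announcements of the agents outside the coalition are replaced by independent uniform strings. Queries to $H$ are answered from a fresh random table. An item is declared valid if it comes from the adversary's own $H$-queries or from the transcript, which includes the items $(u_i,\emptyset,u_i)$. Consider an $\Open$ query that passes these checks and (\ref{eq:price}). If its header is that of the transcript, answer $F(z)$. Otherwise none of its items comes from the transcript, because each contains the header. The adversary's queries then supply a preimage of every key, and we evaluate $F$ on these.

Now draw the $r_i$ of the agents outside the coalition, and write their announcements into the entries $(y_i,w)$ that they would have read. If $y_1,\dots,y_m$ are distinct, the table and the transcript have their real joint law. The simulated answers are the real ones unless one of three events occurs:
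\begin{itemize}
\item One of these $y_i$ equals another agent's secret or was used in an $H$-query. The probability is at most $m(Q+m)2^{-\ell}$.
\item Two keys coincide. This adds at most $2^{-2\ell}$.
\item An item submitted at level $\ell$ is valid because of an entry that nobody has read. The probability is at most $Q\,2^{2\ell}2^{-6\ell}$.
\end{itemize}
Queries at other levels are independent of the run and are answered exactly. The simulation is the same for $z$ and $z'$, which proves the bound.
\end{proof}

\begin{remark}\label{re:param}
With $\ell=n$ and $K=\lceil\log_2n\rceil$, GRC is efficient, exact and certificate-private for polynomially many agents with $n$-bit objectives. For a fixed finite family of objectives, any $K=K(n)\to\infty$ with $K\le\log_2n$ suffices. Take $\ell=\lceil2^K\log_2n\rceil$, so that $P\le2n$ and $2^{-\ell}$ is negligible.
\end{remark}

\begin{remark}
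The rescaling considered in \cite{wang} illustrates the boundary. Replacing $f_i$ by $e^\zeta f_i$ with $\zeta\neq0$ preserves the certificate exactly when $\nabla f_i(\theta^*)=0$. In that case GRC hides the change. Otherwise Corollary~\ref{co:cert} applies.
\end{remark}

\subsection{Absence of Key Agreement}
\begin{theorem}\label{th:noka}
Consider any two-party protocol in the oracle model with no inputs, cost at most $q$, and output bits $A,B$. For every $\delta\in(0,1)$, an eavesdropper of cost polynomial in $q/\delta$ guesses $A$ with probability at least $\Pr[A=B]-\delta$.
\end{theorem}

\begin{proof}
The idea is to replace $\Ver$ and $\Open$ by public announcements that keep the two views nearly independent, and then to show that an eavesdropper can reproduce these announcements. We use the learning of likely queries from \cite{ir,bm}. As in \cite{mmp2}, the parties are allowed to react to what the learner finds. It suffices to prove the bound with $O(\delta)$ in place of $\delta$.

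Step I: Normal form. At the price of a polynomial increase of $q$, assume the following. The protocol has at most $q$ steps, each a query or message of length at most $q$. The acting party and the type of each step are fixed in advance. Each $H(y,w)$ is preceded by $H(y,\emptyset)$, and each $\Open$ is preceded by $\Ver$ on all of its items. Set
\[
\epsilon_2=\delta/q,\quad M=\lceil2q^3/\delta^2\rceil,\quad \xi=(\delta/M)^2,\quad \ell_0=\lceil\log_2(1/\xi)\rceil .
\]
At levels $\ell\le\ell_0$, let the parties evaluate $\Ver$ and $\Open$ themselves by trying all $y$. They then read at most $q'=q(1+2\cdot4^{\ell_0})$ entries of $H$, which is polynomial in $q/\delta$. We keep the schedule fixed by adding dummy reads. At most $q$ steps of type $\Ver$ remain. From now on, items have level above $\ell_0$. Put $\epsilon_1=\xi/(38q'^2)$.

Step II: An ideal process. This process uses only $H$. It maintains a public record, which contains the messages and a public table of entries. Each party also has the private table of the entries that it has read. A table \emph{holds} $(u,w,\sigma)$ if it contains $H(y,\emptyset)=u$ and $H(y,w)=\sigma$ for some $y$. The probabilities in the rules below are those of the ideal process, conditional on the current record.
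\begin{itemize}
\item \emph{Settling.} While some non-public entry $(y,w)$ has been read privately with probability at least $\epsilon_1$, read $(y,\emptyset)$ and $(y,w)$ publicly. This is done before every step, before every test, and at the end.
\item \emph{Testing an item.} If the public table holds the item, the test is positive. Otherwise each party announces whether it holds the item, and the test is positive if either does.
\item \emph{Searching.} Before every $\Ver$ step, repeat the following until, at a settled record, no untested item is held by a party with probability at least $\epsilon_2$. Test such an item $(u,w,\sigma)$. If $w$ is a list, test all of its items too, and let $k'$ be the number of initial complete passes that test positive. If $k'\ge1$ and $2^{\ell/2^{k'}}\le q^2$, announce $F(z_1,\dots,z_m)$ for the header of $w$. Here $z_i$ is the first half of the least $y$ through which the $i$th item is held, in the first of the public table, Alice's and Bob's that holds it.
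\end{itemize}

A party answers its own $\Ver$ query by yes if its table or the public table holds the item, or if the item has tested positive. It answers an $\Open$ query that passes these checks and (\ref{eq:price}) as follows. If every item of the last pass is held by its table or the public table, it knows a preimage of each key and evaluates $F$. Otherwise it uses the value announced for that header, or $\bot$ if there is none.

The record determines which table supplies each $z_i$, and $F$ has product fibers. So every announcement restricts the pair of views to a product set, and Lemma~\ref{le:indep} of Appendix~A applies. It has two consequences. The probability that the parties ever share a non-public entry is at most $\xi$. At any given step, at the $j$th test for any given $j$, and at the end, the views are on average within $\xi$ of being conditionally independent.

Each entry chosen in settling is, with probability at least $\epsilon_1$, a new one among the at most $q'$ private entries. The expected number of choices is thus at most $q'/\epsilon_1$. The parties hold at most $q$ items, so searching likewise chooses at most $q/\epsilon_2$ items on average, and each choice causes at most $2q$ tests. By Markov's inequality, except with probability $2\delta$ there are at most $2q'/(\epsilon_1\delta)$ public reads and at most $M$ tests.

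Step III: The parties get the real answers. We exclude three further events.

(a) Two keys coincide at a level above $\ell_0$. The probability is at most $\sum_{\ell>\ell_0}2^{-2\ell}\le\xi$.

(b) At a $\Ver$ step or at one of the first $M$ tests, the item is valid but no table holds it. Unread entries are uniform given the past, so the probability is at most $(q+M)2^{-4\ell_0}\le\delta$.

(c) At a $\Ver$ step, the item is untested and the other party holds it. For conditionally independent views the probability would be below $\epsilon_2$, because searching has ended. So the total probability is at most $q(\epsilon_2+\xi)\le2\delta$.

Outside these events, a test is positive exactly when its item is valid, and every $\Ver$ answer is correct. Now consider an $\Open$ query with $k$ valid passes that satisfies (\ref{eq:price}). Since $P\le q<2^{\ell/2}$, we have $k\ge2$. If the party evaluates $F$ itself, the answer is correct because (a) does not occur.

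Otherwise some item of the last pass has tested positive. Its word contains the first $k-1$ passes. It was tested either as the item chosen in searching or as an item of the chosen item's list. In both cases those $k-1$ passes were tested as well, so $k'\ge k-1\ge1$ and
\[
2^{\ell/2^{k'}}\le\big(2^{\ell/2^k}\big)^2\le q^2 .
\]
Hence the correct value was announced. By induction over the steps, the messages and outputs are those of the real run with the same coins and the same $H$.

Step IV: The eavesdropper reproduces the record. She replays the process from the real transcript, computing its conditional probabilities at no cost. She makes public reads through $H$, and she obtains announced values of $F$ through $\Open$ with padding $q^2$.

At a test of an item that the public table does not hold, $\Ver$ tells her whether some party holds it, but not which one. Let $a$ and $b$ be the conditional probabilities that Alice and Bob hold it. She attributes a valid item to the likelier party alone. This is wrong only if the less likely party holds it, which has conditional probability $\min\{a,b\}$.

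If both parties hold the item, then they share a non-public entry or (a) occurs. For the $j$th test this has probability at most $2\xi$. Near-independence gives $\E[ab]\le3\xi$, and hence
\[
\E\min\{a,b\}\le\sqrt{3\xi}\le2\delta/M .
\]
Here $a=b=0$ if there is no $j$th test or the public table holds its item. So she errs in the first $M$ tests with probability at most $2\delta$.

She stops if the bounds of Step II are exceeded, so her cost is polynomial in $q/\delta$. She obtains the ideal record except with probability $O(\delta)$. Finally, she samples Bob's view from its conditional law and returns its output bit. By near-independence, this bit equals $A$ with probability at least $\Pr[A=B]-O(\delta)$.
\end{proof}

A two-party function $G$, whose value goes to both parties, has an \emph{embedded OR} if $G(a,b)=G(a,b')=G(a',b)\ne G(a',b')$ for some inputs.

\begin{corollary}\label{co:bb}
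There is no fully black-box construction \cite{rtv}, with a uniform reduction, of key agreement from either of the following:
\begin{itemize}
\item[(i)] an exact algorithm for a fixed number of agents and a fixed finite family of objectives that is certificate-private against all curious coalitions;
\item[(ii)] a protocol, secure against curious parties, for a fixed finite two-party function without an embedded OR.
\end{itemize}
\end{corollary}

\begin{proof}
GRC with $\ell=n$ implements (i). For (ii), regard each fiber of $G$ as a bipartite graph. Without an embedded OR, its connected components are complete bipartite. So the function $F$ that names the value and the component has product fibers. Each party can find $F$ from its own input and $G$, so GRC implements (ii) too. For almost every $H$, it is correct for all large $n$.

Apply a supposed construction to GRC. Its agreement probability tends to one for almost every $H$, and hence on average. Theorem~\ref{th:noka} with $\delta=1/n$ gives an efficient eavesdropper whose average success tends to one. For almost every $H$ she therefore succeeds with probability at least $0.9$ for infinitely many $n$. The reduction turns her into an efficient test $D$ that, for almost every $H$, has non-negligible advantage $a_H$ on one of finitely many pairs of inputs.

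For such a pair, multiply the output of $D$ by the difference of its outputs on two runs that the adversary simulates herself, one for each input. The new test has average advantage $\E a_H^2$. By Theorem~\ref{th:private}, this is at most $2^{-n}$ times a polynomial. Markov's inequality and the Borel--Cantelli lemma show that $a_H$ is negligible for almost every $H$, a contradiction.
\end{proof}

\begin{remark}
Secure evaluation of a finite function with an embedded OR gives oblivious transfer \cite{kilian}, and hence key agreement. So Corollary~\ref{co:bb} completes the classification: among finite two-party functions with a common output, exactly those with an embedded OR give key agreement in a fully black-box way.
\end{remark}

\section{A Two-Agent Example}
Let $d=1$, and let each of two agents hold one of three quadratic objectives. The table gives $\theta^*$:
\begin{equation}\label{eq:spiral}
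\begin{array}{c|ccc}
 & f_2'=\frac{\theta-5}2 & f_2'=3\theta-10 & f_2'=\frac{\theta-10}2\\[2pt]\hline
f_1'=2\theta & 1&2&2\\
f_1'=\frac{\theta+5}3 & 1&5/2&4\\
f_1'=2\theta-5 & 3&3&4
\end{array}
\end{equation}
Equal entries have equal certificates. The pattern is Kushilevitz's function \cite{kushilevitz}, which has no embedded OR and is not decomposable. It cannot be evaluated securely against unbounded curious parties \cite{mpr}, nor against query-bounded ones with only a random oracle \cite{mmp1}. So on this example GRC achieves something that neither noise nor ideal hashing can. By Remark~\ref{re:param}, it does so with a number of messages that grows arbitrarily slowly. We now show that some growth is necessary.

\begin{theorem}\label{th:rounds}
In the model of Sec.~II, let $\Pi$ be exact on the nine instances (\ref{eq:spiral}) and certificate-private against an eavesdropper. If $\Pi$ sends a number of messages that does not depend on $n$, in a fixed order, then it yields a key.
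\end{theorem}

\begin{proof}
Suppose that it yields no key. Let agent 1 finally announce its output, rounded to the nearest half-integer. By exactness, this preserves certificate privacy. Let $T_t$ consist of the first $t$ messages. We show by induction that the nine laws of $T_t$ are indistinguishable by efficient tests. This is trivial for $t=0$ and false after the last message, which gives the contradiction.

Draw the row $X_1$ and the column $X_2$ independently and uniformly. Say that agent 1 sends message $t$. Fix an efficient test $D$ with values in $[0,1]$, a row $a$ and a column $b$. Define
\[
\phi=\mathbf 1\{X_1=a\}D(T_t),\qquad V=\mathbf 1\{X_2=b\}-\tfrac13,\qquad \alpha=\E[\phi V],\qquad U=\alpha\phi .
\]
Agent 1 can compute $U$ without sending message $t$. So $(T_{t-1},U,V)$ is the source of an efficient protocol, and it has $c=\alpha^2$. For every polynomial $p$, Proposition~\ref{pr:two} with $\gamma=1/2$ gives an efficient $h(T_{t-1})$ with
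\[
\frac{\alpha^2}2-\frac1p\le\E S^2-\E(S-h)^2=\E[Uh-h^2]+\E[Vh]\le\frac{\alpha^2}4+\E[Vh].
\]
The last term is negligible by the induction hypothesis. Hence $\alpha$ is negligible. Since
\[
9\alpha=\E[D\mid a,b]-\tfrac13\sum\nolimits_{b'}\E[D\mid a,b'],
\]
the three laws of $T_t$ within each row are indistinguishable.

Certificate privacy links rows 1 and 2 through column 1, and rows 2 and 3 through column 3. So all nine laws are indistinguishable. If agent 2 sends message $t$, exchange the roles: row 3 links columns 1 and 2, and row 1 links columns 2 and 3.
\end{proof}

\begin{remark}
Each induction step raises the size of the test to a constant power. This is why the argument stops at a bounded number of messages, and (\ref{eq:price}) is built to make that loss real.
\end{remark}

\section{Conclusions}
The certificate marks the limit of privacy for exact optimization without key agreement. An efficient exact algorithm that hides any part of it gives nonuniform, infinitely-often key agreement. For inexact algorithms with independent samplable inputs, the gradients leak at the level of the optimization residual. Everything other than the certificate can be hidden in an oracle model without key agreement, provided that the number of iterations is unbounded. This positive result is a separation and not a numerical method, since the oracle itself evaluates the solution map. We do not know whether a concrete hardness assumption, not known to imply key agreement, can replace the oracle.

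\section*{Appendix A}
The first lemma is a calibrated form of the simulation lemmas of \cite{ttv,jp}.

\begin{lemma}\label{le:sim}
Let $Z$ be a string of at most $b$ bits, let $Y$ take values in a finite set $\mathcal Y$, and let $S:\mathcal Y\to[-1,1]$. For every $\epsilon>0$ there is a $Y'$, jointly distributed with $Z$, with the following properties.
\begin{itemize}
\item[(i)] $|\E\phi(Z,Y)-\E\phi(Z,Y')|\le\epsilon$ for all $[-1,1]$-valued circuits $\phi$ of size at most $b$.
\item[(ii)] The function $\mu(Z)=\E[S(Y')\mid Z]$ has a circuit of size polynomial in $b$, $|\mathcal Y|$ and $1/\epsilon$, and $\E(S(Y)-\mu)^2\le\E(S(Y')-\mu)^2+4\epsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\pi(z)$ be the conditional law of $Y'$, initially uniform. The tests are the circuits in (i), their negatives, and $(S(y)-\mu(z))^2/4$ for the current $\mu$. Suppose that some test has $\E\phi(Z,Y)-\E\phi(Z,Y')>\epsilon$. Replace $\pi(z)$ by the Euclidean projection of $\pi(z)+\epsilon\phi(z,\cdot)/|\mathcal Y|$ onto the probability simplex.

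With $e_Y$ the unit vector at $Y$, this lowers $\E\|e_Y-\pi(Z)\|^2\le2$ by at least $\epsilon^2/|\mathcal Y|$. So there are at most $2|\mathcal Y|/\epsilon^2$ updates. Each adds a polynomial number of gates, because $\mu$ is read off the current $\pi$.
\end{proof}

The second lemma adapts the independence argument of \cite{bm} to announcements that depend on both views.

\begin{lemma}\label{le:indep}
Let two parties have independent coins and access to a table of independent uniform entries. A party's view consists of its coins and the entries it has read. A public record determines the next move, which is one of the following: a private read by one party, at a position depending on its view and the record; a public read; or an announcement whose level sets, given the record, are product sets of pairs of views.

Call a record \emph{settled} if each non-public entry has been read privately with conditional probability below $\epsilon$. Suppose that there are at most $q$ private reads, all made at settled records. Then:
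\begin{itemize}
\item[(i)] The parties ever share a non-public entry with probability at most $18q^2\epsilon$.
\item[(ii)] Take any rule that depends only on the record and stops only at settled records. The total variation distance between the conditional law of the views at the stop and the product of its marginals has expectation at most $38q^2\epsilon$. The distance counts as zero if the rule never stops.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a settled record $e$. Call two views \emph{separate} if they share no non-public entry, and let $\beta(e)$ be the conditional probability that the actual views are not separate. The event that the views are $(a,b)$ and the record is $e$ fixes the coins and the entries read. Its other conditions each involve only $(a,e)$ or only $(b,e)$. So on separate pairs its probability has the form $u(a)v(b)$.

Draw two independent pairs $(a,b)$ and $(a',b')$ given $e$. On the event that $(a,b)$, $(a',b')$, $(a,b')$ and $(a',b)$ are all separate, exchanging $b$ and $b'$ preserves probability. Each crossed pair fails to be separate with probability at most $q\epsilon$. Hence the laws of $(a,b)$ and $(a,b')$ are within distance
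\begin{equation}\label{eq:swap}
2\beta(e)+2q\epsilon .
\end{equation}

If $\beta(e)\le1/2$, repeat the argument with both pairs conditioned on being separate. Non-public entries now have probability below $2\epsilon$, and the distance is at most $4q\epsilon$. So the next private read creates the first shared non-public entry with probability at most $2\epsilon+4q\epsilon\le6q\epsilon$. Summed over the private reads made before the first one with $\beta(e)>1/2$, this is at most $6q^2\epsilon$.

If a private read with $\beta(e)>1/2$ is reached, such an entry already exists with conditional probability above $1/2$. So it is reached with probability at most $12q^2\epsilon$. This proves (i). At the stop, $\E\beta(e)\le18q^2\epsilon$ by (i), and (\ref{eq:swap}) gives (ii).
\end{proof}

\section*{Appendix B}
We prove Lemma~\ref{le:distill}. The parity comparison is Maurer's advantage distillation \cite{maurer}, which has also been used on weakly correlated bits in \cite{hmss}. Comparing the error exponents of the parties and the adversary follows \cite{gohari}.

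Step I: The procedure. Let $t^2=\gamma\bar c/100$. A \emph{cell} of depth $0$ takes one sample, from which Alice and Bob privately draw bits $A,B\in\{\pm1\}$ with means $tU$ and $tV$. A cell of depth $j+1$ takes two fresh cells of depth $j$, and the parties announce $A_1A_2$ and $B_1B_2$. They repeat this until the two products agree, and then keep $(A_1,B_1)$.

Let $y$ be the adversary's view of a cell, and define
\[
P_\pm(y)=\Pr[y,\ A=B=\pm1],\quad \delta=\Pr[A\ne B],\quad G=2\sum\nolimits_y\sqrt{P_+P_-},\quad \lambda=\tfrac12\ln\frac{P_+}{P_-}.
\]
Let $\nu$ be the law proportional to $\sqrt{P_+P_-}$.

Step II: Depth $0$. With $\mu=\E[S\mid Z=z]$ and $\chi=\E[UV\mid Z=z]$,
\[
P_\pm(z)=\tfrac14\Pr[Z=z]\,(1\pm2t\mu+t^2\chi),\qquad \delta=\tfrac12(1-t^2c).
\]
Apply $\sqrt{1+x}\ge1+x/2-x^2/2$ to $x=2t^2\chi-4t^2\mu^2$. This gives $2G\ge1+t^2c-2t^2\kappa-18t^4$. Since $t\le1/10$, we also have $|\lambda|\le2.2\,t|\mu|$, and the density of $\nu$ with respect to the law of $Z$ is at most $1.1$. The hypotheses on $c$ and $\kappa$ then give
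\begin{equation}\label{eq:base}
\frac\delta{1-\delta}\le e^{-2t^2\bar c},\qquad
\frac G{1-\delta}\ge e^{-2t^2\kappa-23t^4}\ge e^{-2t^2\bar c(1-\gamma/2)},\qquad
\E_\nu\lambda^2\le6t^2\bar c .
\end{equation}
The first bound uses only $c\ge\bar c$.

Step III: Recursion. An attempt succeeds with probability $r=\delta^2+(1-\delta)^2\ge1/2$. Failed attempts are independent of the successful one, so they affect neither $G$ nor the law of $\lambda$ under $\nu$. If the announced parity is $\pi$, then
\[
P'_\pm(y_1,y_2,\pi)=P_\pm(y_1)P_{\pm\pi}(y_2)/r,\qquad \delta'=\delta^2/r .
\]
Thus $G'=G^2/r$, and both ratios in (\ref{eq:base}) are squared. Also $\lambda'=\lambda(y_1)+\pi\lambda(y_2)$. Under $\nu'$, the views $y_1,y_2$ are independent with law $\nu$, and $\pi$ is an independent uniform sign. So $\E_\nu\lambda^2$ doubles.

Choose the least depth $j$ with $a:=2^{j+1}t^2\bar c\ge(8/\gamma)\ln n$. Then $a\le(16/\gamma)\ln n$, $\delta\le e^{-a}$ and $\E_\nu\lambda^2\le3a$. By Jensen's inequality, for large $n$,
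\[
W:=2\sum\nolimits_y\min\{P_+,P_-\}=G\,\E_\nu e^{-|\lambda|}\ge\tfrac12e^{-(1-\gamma/2)a-\sqrt{3a}}\ge\tfrac12n^2e^{-a}.
\]

Step IV: Output. Each party multiplies its bits from $J=\lfloor e^a/16\rfloor$ independent cells of depth $j$. The products differ with probability at most $1/16$. In one cell, $\E|\E[A\mid y]|\le1-W$. So the adversary's correlation with Alice's product is at most $(1-W)^J\le e^{-n}$.

The expected number of samples is at most $4^jJ$. If $16\cdot4^jJ$ samples do not suffice, both parties stop and output fresh random bits. This happens with probability at most $1/16$. It does not increase the correlation, because the event is determined by the adversary's view. Finally, $4^jJ\le(n/\bar c)^{O_\gamma(1)}$. \hfill$\square$

\end{document}
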